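# Worst-Case Rates of Convergence for the Linear Part of Functional Partially Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the support vector machine with a ridge-penalized functional part and a lasso-penalized linear part. Zhang, Zhao and Lian (2022) state that under an "approximate convexity" assumption the linear part converges as fast as if the functional part were known. We show that this can fail by a power of the sample size $n$, even when the convexity is exact, and we find the rate that replaces it. Let the predictors be bounded, let the covariance eigenvalues decay like $j^{-\alpha}$, and fix the number $p\ge2$ of scalar covariates. With their tuning for source exponent zero, the worst-case error is $n^{-\gamma(\alpha)}$ up to a logarithm. The explicit exponent has three regimes, and it equals $1/2$ exactly when $\alpha\ge1+\sqrt2$. For $\alpha<2$, no deterministic vanishing tuning parameters give the root-$n$ rate uniformly. The lower bounds hold for every $p\ge2$. For polynomially growing $p$, the upper bound covers minimizers with bounded support size.

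**Keywords:** Convergence rate; Counterexample; Own-observation bias; Sample compression; Support vector classification.

## 1. Introduction

In a partially linear model one hopes to estimate the linear coefficients at the oracle rate, the rate available when the nonparametric component is known. For penalized least squares this is well established (Müller and van de Geer, 2015; Yu et al., 2019; Lv et al., 2023). For the support vector machine (SVM), Xia et al. (2021) obtained only the overall rate of the two components and left the oracle rate open.

Given i.i.d. observations $(X_i,\mathbf z_i,y_i)\in L^2([0,1])\times\mathbb R^p\times\{-1,1\}$ and the hinge loss $h(x)=(1-x)_+$, consider

$$
(\hat f,\hat\beta)\in\arg\min_{f,\beta}\ \frac1n\sum_{i=1}^n h\big(y_i(\langle X_i,f\rangle+\mathbf z_i^{\rm T}\beta)\big)+\lambda_1\|f\|^2+\lambda_2\|\beta\|_1. \tag{1}
$$

We call the argument of $h$ the margin. Theorem 2 of Zhang, Zhao and Lian (2022), hereafter ZZL, states that $\|\hat\beta-\beta_0\|=O_p(\sqrt{s\log p/n})$ for an $s$-sparse target $\beta_0$. Its main hypothesis is approximate convexity, a form of orthogonality for the population risk.

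We show that a term is missing from this rate. The function $\hat f$ can cheaply fit observations whose margins are close to 1, and these observations then lose weight in the estimating equation for $\beta$. Orthogonality of the population risk does not prevent this. When the covariance eigenvalues of $X$ decay like $j^{-\alpha}$, the worst-case size of the effect is $\rho_n(\lambda_1)$, where

$$
\rho_n(\lambda)=\min\Big\{(n^{\alpha}\lambda)^{-1/(\alpha+1)},\ (n^{2-1/\alpha}\lambda)^{-1/2}\Big\}. \tag{2}
$$

Our contributions, all for deterministic tuning parameters tending to zero, are as follows.

- We construct bounded distributions satisfying all the assumptions of ZZL on which the error is at least of order $\lambda_1+\lambda_2+\rho_n(\lambda_1)$, whenever this quantity tends to zero more slowly than $n^{-1/2}$. For each $1<\alpha<1+\sqrt2$, a single distribution, not depending on $n$, contradicts their Theorem 2.

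- We prove a matching upper bound, up to a logarithm, for bounded predictors, fixed $p$, and a range of tuning parameters that includes theirs. It needs no upper bound on the density of the margin. For their tuning with source exponent zero, the worst-case exponent is

$$
\gamma(\alpha)=\begin{cases}\dfrac12-\dfrac1{2\alpha(\alpha+1)},&1<\alpha\le\frac{1+\sqrt5}2,\\[2mm] \Big(\dfrac{\alpha}{\alpha+1}\Big)^2,&\frac{1+\sqrt5}2\le\alpha\le1+\sqrt2,\\[2mm] \dfrac12,&\alpha\ge1+\sqrt2.\end{cases} \tag{3}
$$

- For $\alpha<2$, retuning cannot restore the oracle rate. The worst-case error is always at least of order $n^{-(2\alpha-1)/(3\alpha)}$.

Bias from reusing an observation is a familiar reason for cross-fitting (Chernozhukov et al., 2018; Newey and Robins, 2018). Chen et al. (2022) give stability conditions that exclude it, and show with a specially built nearest-neighbour learner that these conditions are tight. Here the estimator is prescribed and we determine the size of the bias. We use the fact that an SVM is unchanged when non-support vectors are deleted, as in the theory of stable compression (Bousquet et al., 2020; Campi and Garatti, 2023).

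Section 2 gives the lower bound and Section 3 the upper bound. Section 4 draws the consequences for tuning. Section 5 locates the gap in the earlier proof and states what remains open.

## 2. Lower bound for the linear part

Let $R(f,\beta)$ be the expected hinge loss, and let $\Gamma=E[X\otimes X]$ have eigenvalues $s_1\ge s_2\ge\cdots$. Fix $\alpha>1$, $r\in[0,1/2]$ and a constant $C_0$. Let $\mathcal P_n$ be the class of distributions satisfying the following assumptions.

**(A1)** $EX=0$, and $(f_0,\beta_0)$ minimizes $R$.

**(A2)** $\|X\|\le C_0$, $\|\mathbf z\|_\infty\le C_0$, and $C_0^{-1}j^{-\alpha}\le s_j\le C_0j^{-\alpha}$.

**(A3)** $\|\Gamma^{-r}f_0\|\le C_0$, and $\beta_0$ has $s\le C_0$ nonzero entries.

**(A4)** $d^2(f,\beta):=E(\langle X,f\rangle+\mathbf z^{\rm T}\beta)^2$ is within a factor $C_0$ of $\|\Gamma^{1/2}f\|^2+\|\beta\|^2$. If $d^2(f,\beta)\le1/C_0$, then $R(f_0+f,\beta_0+\beta)-R(f_0,\beta_0)\ge d^2(f,\beta)/C_0$.

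**(B1)** Let $m_0$ be the margin at $(f_0,\beta_0)$ and $\delta$ the Dirac function. The minimizers $g_{0j}$ of $E[\delta(1-m_0)(z_j-\langle X,g\rangle)^2]$ satisfy $\|g_{0j}\|\le C_0$. Write $\mathbf g_0=(g_{01},\dots,g_{0p})^{\rm T}$.

**(B2)** If $\|\Gamma^{1/2}(f-f_0)\|+\|\Delta\|\le\delta_n:=C_0n^{-1/4}$, then

$$R(f-\mathbf g_0^{\rm T}\Delta,\beta_0+\Delta)-R(f,\beta_0)\ge\|\Delta\|^2/C_0-\delta_n^2\|\Delta\|.$$

These are the assumptions of Theorem 2 of ZZL, specialized to bounded predictors, bounded sparsity and polynomial eigenvalues. That theorem takes $\lambda_1\asymp n^{-\alpha/(\alpha(1+2r)+1)}$ and $\lambda_2\asymp\sqrt{\log p/n}$. It also requires $\lambda_1=O(\lambda_2)$, which is automatic when $r=0$. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 1.** *Let $p\ge2$, and let $C_0$ be sufficiently large in terms of $\alpha$. Let $\lambda_1>0$ and $\lambda_2\ge0$ be deterministic sequences tending to zero.*

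*(i) Suppose $t_n\to0$, $\sqrt n\,t_n\to\infty$ and $t_n\le\max\{\lambda_1,\lambda_2,\rho_n(\lambda_1)\}$. For all large $n$ there is a distribution in $\mathcal P_n$ under which, with probability at least $0.9$, every solution of (1) satisfies*

$$\hat\beta_1\le\beta_{01}-10^{-4}t_n.$$

*Here $p$ may depend on $n$ arbitrarily.*

*(ii) Fix $p$ and numbers $a,\gamma$ with $\max\{0,\frac{\alpha-a}{\alpha+1},1-a\}<\gamma<\frac12$. There is one distribution, lying in $\mathcal P_n$ for all large $n$, with the following property. If $\lambda_1=O(n^{-a})$, then with probability tending to one every solution satisfies $\hat\beta_1\le\beta_{01}-n^{-\gamma}$. Under this distribution $m_0$ has a bounded density near 1.*

For the tuning of ZZL with $r=0$ we have $a=\alpha/(\alpha+1)$, and part (ii) applies whenever $\alpha<1+\sqrt2$. For example, when $\alpha=2$ the error exceeds $n^{-\gamma}$ for any prescribed $\gamma\in(4/9,1/2)$.

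We prove the theorem through three lemmas. The first says that averages over the observations with margin at most 1 generalize with no complexity term. It is a weighted version of the two-sided compression bounds of Campi and Garatti (2023), and is related to the stopping-set identities of Zuyev (1999).

**Lemma 1.** *Let $W_1,\dots,W_n$ be i.i.d. with law $P$ and empirical measure $P_n$. Let $m(w,\cdot)$ be continuous and affine, and let $\Phi$ be nonrandom, continuous and strongly convex. Let $\hat f$ minimize $\sum_ih(m(W_i,f))+\Phi(f)$, and put $A=\{w:m(w,\hat f)\le1\}$. If $|\psi|\le B$, $P|\psi|\le\bar\mu$ and $x\ge1$, then with probability at least $1-6e^{-x}$,*

$$|(P_n-P)(\psi1_A)|\le C\big(\sqrt{\bar\mu Bx/n}+Bx/n\big),$$

*where $C$ is an absolute constant.*

**Proof of Lemma 1.** By Bernstein's inequality for $(P_n-P)\psi$, and by splitting $\psi$ into its positive and negative parts, it suffices to treat $\psi1_{A^c}$ with $\psi\ge0$. Put $v_i=(\psi1_{A^c})(W_i)$, $S=\sum_iv_i$ and $\mu=P(\psi1_{A^c})$. We use the convention $0/0=0$.

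The observations in a set $J$ all have margin above 1 at the full fit if and only if they do at the fit with $J$ deleted. In that case the fits coincide, because the two convex objectives agree near that point. Conditioning on the other observations gives $E[\prod_{i\in J}v_i/\mu^{j}]\le1$ for $|J|=j$. The sum of $\prod v_i$ over ordered $j$-tuples of distinct indices is at least $(S-jB)_+^j$. Hence

$$E\big[\{(S-jB)_+/(n\mu)\}^j\big]\le1. \tag{4}$$

Next draw $j$ more observations and refit. Let $T$ be the same sum over tuples in the enlarged sample, and let $\Pi$ be the term of the new tuple. Exchangeability gives $E[\Pi/T]\le n^{-j}$. When $\Pi>0$ the fit is unchanged, so $T\le(S+jB)^j$. Given the original sample, $\Pi$ has mean $\mu^j$. Therefore

$$E\big[\{n\mu/(S+jB)\}^j\big]\le1. \tag{5}$$

For $j\ge x$, Markov's inequality in (4) and (5) gives $|S-n\mu|\le jB+2n\bar\mu x/j$ with probability at least $1-2e^{-x}$. Take $j=\lceil x+\sqrt{n\bar\mu x/B}\rceil$. □

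We now construct the distributions. Let $e_0,e_1,\dots$ be an orthonormal basis. A *cell* is a tuple $(D,w,\omega,\zeta,\epsilon)$ with $D\in\mathbb N$, $w,\epsilon>0$ and $\omega,\zeta\in(0,1]$. Take a countable, possibly empty, family of cells with disjoint blocks $(D,2D]$, and a number $\omega_0\in(0,1]$, such that

$$\sum w\le10^{-3},\qquad\sum w/\omega<\infty,\qquad\epsilon\le C,\qquad w\epsilon^2\le CD^{1-\alpha},\qquad(1-\zeta)\omega_0\le\omega. \tag{6}$$

Let $U$ be uniform on $[-1,1]$, let $\sigma,\sigma_1,\sigma_2,\dots$ be random signs, and let $J$ be uniform on the integers in $(D,2D]$, all independent. Draw $(V,\mathbf v)$ from the following mixture, omitting type III if $p=2$.

| Type | Probability | $V$ | $\mathbf v^{\rm T}$ |
|---|---|---|---|
| bulk | $1/8$ | $(U/8)e_0+\sum_{j\ge1}\sigma_jj^{-\alpha/2}e_j$ | $(1,0,\dots,0)$ |
| each cell | $w$ | $\omega Ue_0+\sigma\epsilon e_J$ | $(\zeta,1-\zeta,0,\dots,0)$ |
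| I | $1/8$ | $(1+U)e_0$ | $0$ |
| II | $1/8$ | $0$ | $(0,1+\omega_0U,0,\dots,0)$ |
| III | $1/8$ | $0$ | $(0,0,1+U,\sigma_4,\dots,\sigma_p)$ |

Write $V_j=\langle V,e_j\rangle$. Over the rows of the table, the coordinates $V_0,v_1,v_2,v_3$ of $E[(V,\mathbf v)1\{U\le0\}]$ are

$$a_0=\tfrac7{256}-\tfrac14\sum w\omega\in[0.027,0.028],\qquad a_1=\tfrac1{16}+\tfrac12\sum w\zeta,\qquad a_2\in(0,0.063],\qquad a_3=\tfrac1{32}.$$

All other coordinates vanish. Divide the remaining probability equally among atoms, one on the negative half of each of these coordinate axes. Place the atom on axis $j$ so that its probability times its coordinate is $-a_j$.

Finally, let $y$ be an independent sign and set

$$X=yV,\qquad\mathbf z=y(v_1-V_0,v_2,\dots,v_p)^{\rm T}.$$

In the variable $\phi=f-\beta_1e_0$, with coordinates $\phi_j$, the margin is $\langle V,\phi\rangle+\mathbf v^{\rm T}\beta$.

**Lemma 2.** *These distributions satisfy (A1)–(A4) and (B1), with $f_0=2e_0$ and $\beta_{0j}=1\{j\le3\}$. They satisfy (B2) without the term $\delta_n^2\|\Delta\|$ on a fixed neighbourhood of the target. All constants depend only on $\alpha$ and on $C$ in (6).*

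**Proof of Lemma 2.** The predictors are bounded. By (6), $\Gamma$ is diagonal with entries of order $(1+j)^{-\alpha}$, which gives (A2) and (A3). The table also gives

$$E(\langle V,\phi\rangle+\mathbf v^{\rm T}\beta)^2\asymp\|\Gamma^{1/2}\phi\|^2+\|\beta\|^2\asymp\|\Gamma^{1/2}f\|^2+\|\beta\|^2.$$

At $(\phi,\beta)=(e_0,\beta_0)$, the margin in each row is 1 plus a positive multiple of $U$, and the atoms have negative margins. The choice of atoms makes the gradient of the risk vanish there. The excess risk is therefore a sum over types of nonnegative first-order Taylor remainders.

Near the target, the margins of the bulk and of types I–III have the form $1+\eta U+Y$, with $0<\eta\le2$ and $Y$ independent of $U$. The four values of $Y$ are

$$\beta_1-1+\sum_{j\ge1}\sigma_jj^{-\alpha/2}\phi_j,\qquad\phi_0-1,\qquad\beta_2-1,\qquad\beta_3-1+\sum_{j\ge4}\sigma_j\beta_j.$$

Given $Y$, the remainder is $\int_0^{|Y|}\min(x,\eta)/(2\eta)\,dx\ge\min(Y^2,|Y|)/8$. Since $EY^4\le3(EY^2)^2$, the Paley–Zygmund inequality bounds its mean below by $cEY^2$ when $EY^2\le1$. This proves (A1) and (A4).

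Given $U=0$, each row has either $\mathbf v=0$, or $V$ centred and independent of $\mathbf v$. Hence $E[\delta(1-m_0)v_jV]=0$. So (B1) holds with $g_{01}=-e_0$ and $g_{0j}=0$ for $j>1$. The bulk and type I make these minimizers unique.

The left side of (B2) is the change in risk when $\beta_0$ moves to $\beta_0+\Delta$ with $\phi=f-e_0$ fixed. In the bulk and in each cell, $\mathbf v$ is constant, and the margin at $\Delta=0$ has a density symmetric about 1. Every other type has $V=0$ or $\mathbf v=0$. The gradient in $\Delta$ at zero therefore does not depend on $\phi$, so it vanishes.

If $\|\Gamma^{1/2}(\phi-e_0)\|$ is small, Chebyshev's inequality shows that the bulk margin has density at least 1 on $[31/32,33/32]$. Its remainder is then at least $c\Delta_1^2$. Types II and III contribute at least $c\sum_{j\ge2}\Delta_j^2$, as before. □

**Lemma 3.** *Let $\lambda_1,\lambda_2\to0$.*

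*(a) Suppose there are no cells, $\tau\le(\lambda_1+\lambda_2)/10$ and $\sqrt n\,\tau\to\infty$. Then every solution has $\hat\beta_1\le1-\tau$, with probability tending to one.*

*(b) Suppose that for each $n$ one cell, called active, satisfies*

$$w\le\frac D{100n},\qquad\epsilon^2\ge K^2n\max\{D^{-\alpha},\lambda_1\omega\},\qquad w\zeta^2\le\omega,\qquad\sqrt n\,w\zeta\to\infty. \tag{7}$$

*Suppose the other cells have $\zeta=1$ and $\sum w/\omega\le1$. Then the same conclusion holds for $\tau=w\zeta/10$, with probability at least $1-C/K-o(1)$, where $C$ is absolute.*

**Proof of Lemma 3.** Let $(\bar\phi,\bar\beta)$ minimize (1) subject to $\beta_1=1-\tau$. There are weights $\theta_i\in[0,1]$, equal to 1 for margins below 1 and to 0 for margins above 1, that satisfy its optimality conditions. In particular,

$$2\lambda_1(\bar\phi_0+1-\tau)=\frac1n\sum_i\theta_iV_{i0},\qquad2n\lambda_1\bar\phi_j=\sum_i\theta_iV_{ij}\ \ (j\ge1),\qquad\Big|\frac1n\sum_i\theta_iv_{i2}\Big|\le\lambda_2. \tag{8}$$

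At this point the unconstrained objective has a subgradient that vanishes except in the coordinate $\beta_1$, where it equals

$$G=-\frac1n\sum_i\theta_iv_{i1}+2\lambda_1(\bar\phi_0+1-\tau)+\lambda_2.$$

By convexity it suffices to show that $G>0$.

*Step 1: rough bounds.* With probability tending to one,

$$1/2\le\bar\phi_0\le2,\qquad\bar\beta_2\ge1-\omega_0. \tag{9}$$

To see this, consider the right side of the first equation in (8), up to $o_p(1)$. The bulk and the cells contribute at most $0.005$ in absolute value. If $\bar\phi_0<1/2$, type I contributes $1/8$ and the atom at least $-0.028$, while the left side is at most $3\lambda_1$. If $\bar\phi_0>2$, type I contributes at most $1/128$ and the atom at most $-0.027$, while the left side is positive. Both cases are impossible. Similarly, $\bar\beta_2<1/(1+\omega_0)$ would make the last average in (8) at least $1/8-0.063-o_p(1)$.

*Step 2: the bulk and the inactive cells.* Call these observations regular, and let $\pi$ be their total probability. Their margin is $1-\tau+\langle V,\bar\phi\rangle$. Under (9), the regular part of the population law of $\langle V,\bar\phi\rangle$ is symmetric, with mass $\pi$ and density at most 2.

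Condition on the set of regular indices and on all other observations. Minimize out $\beta_2,\dots,\beta_p$, and absorb the other losses and the penalties into $\Phi$. Lemma 1 with $\psi=1$ gives

$$\frac1n\sum_{\rm regular}\theta_i\le\frac\pi2+2\tau-\frac Qn+O_p(n^{-1/2}),$$

where $Q$ is the sum of $1-\theta_i$ over bulk observations with margin at most 1. The atom on the $v_1$ axis has weight 1, and $a_1=(\pi+w\zeta)/2$. Therefore

$$G\ge\frac{w\zeta}2-\frac\zeta n\sum_{\rm active}\theta_i+\frac Qn-2\tau+\lambda_1+\lambda_2-O_p(n^{-1/2}). \tag{10}$$

With $w=0$ this proves (a).

*Step 3: the active cell.* There are $nw(1+o_p(1))$ active observations. Given their number, the events that two of them share a coordinate $J$ are pairwise independent, each with probability $1/D$. By (7) and Chebyshev's inequality, with probability tending to one at most $nw/20$ of them share a coordinate. Call the other $N\le2nw$ isolated.

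Let an isolated observation $i$ have coordinate $j$ and sign $\sigma$. If $\theta_i>0$, its margin is at most 1, so (6), (7) and (9) give

$$\sigma\epsilon\bar\phi_j\le\zeta\tau+(1-\zeta)\omega_0+2\omega\le4\omega. \tag{11}$$

Let $P^b$ be the bulk law, $n_b$ the bulk sample size, and $A$ the region where the margin is at most 1. Write

$$\sum_{\rm bulk}\theta_lV_{lj}=n_bP^b(V_j1_A)+Z_j-T_j,\qquad T_j=\sum_{{\rm bulk\ in}\ A}(1-\theta_l)V_{lj},$$

so that $Z_j$ is the centred sum of $V_j1_A$. Averaging over $\sigma_j$ gives $P^b(V_j1_A)=-\eta_jj^{-\alpha}\bar\phi_j$ with $0\le\eta_j\le8$, because $\bar\phi_0U/8$ has density at most 8. Combining (7), (8) and (11),

$$\theta_i\le\frac{4\omega(2n\lambda_1+8nD^{-\alpha})}{\epsilon^2}+\frac{|Z_j|+|T_j|}\epsilon\le\frac{40}{K^2}+\frac{|Z_j|+|T_j|}\epsilon.$$

Apply Lemma 1 conditionally on all non-bulk observations. The conditional mean of $|Z_j|$ is at most $C\sqrt{nD^{-\alpha}}\le C\epsilon/K$. So the sum of $|Z_j|/\epsilon$ over the isolated coordinates is at most $N/100$, with probability at least $1-C/K$.

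A matrix of independent signs with at most $n$ rows and columns has norm at most $C\sqrt n$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Since $(1-\theta_l)^2\le1-\theta_l$, summing over the same coordinates gives

$$\sum_j|T_j|\le C\sqrt{NnD^{-\alpha}Q}\le C\epsilon(N+Q)/K.$$

We may assume $K$ exceeds a large absolute constant. Then $\sum_{\rm active}\theta_i\le nw/4+Q$, and (10) gives $G\ge w\zeta/20-O_p(n^{-1/2})$. The last condition in (7) completes the proof. □

**Proof of Theorem 1.** (i) For those $n$ with $t_n\le\max\{\lambda_1,\lambda_2\}$, use Lemma 3(a) with $\omega_0=1$ and $\tau=t_n/10$. For the others, put $D_*=\max\{nt_n,n^{1/\alpha}\}$ and use the single cell

$$D=\lceil D_*\rceil,\qquad w=\frac{D_*}{1000n},\qquad\zeta=\frac{nt_n}{D_*},\qquad\omega=\omega_0=\zeta t_n,\qquad\epsilon^2=K^2nD_*^{-\alpha}.$$

The inequality $t_n\le\rho_n(\lambda_1)$ is equivalent to $n\lambda_1t_n^2\le D_*^{1-\alpha}$, that is, to $\lambda_1\omega\le D_*^{-\alpha}$. Thus (6) and (7) hold, and $w\zeta=t_n/1000$. Take $K$ to be a large absolute constant.

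(ii) Choose $\gamma'<\gamma$ satisfying the same inequalities as $\gamma$. They allow us to pick $d$ with

$$\max\{1-\gamma',1/\alpha\}<d<(a+\gamma')/\alpha.$$

Put $n_k=2^{k/d}$ and $\omega_0=1$. For each $k\ge k_0$ use the cell

$$D=2^k,\qquad\omega=n_k^{-\gamma'},\qquad w=\omega/k^2,\qquad\zeta=1,\qquad\epsilon^2=kn_kD^{-\alpha}.$$

For large $k_0$, (6) holds with $C=1$, and $\sum w/\omega\le1$. The latter bounds the density of $m_0$ near 1. For large $n\in(n_{k-1},n_k]$, cell $k$ satisfies (7) with $K=\sqrt k$. Lemma 3(b) applies with $\tau\asymp n^{-\gamma'}/\log^2n$, which eventually exceeds $n^{-\gamma}$. □

## 3. Matching rate for the linear part

We now show that the examples above are essentially the worst possible. We assume

$$\lambda_1^{1+2r}+\lambda_1^{-1/\alpha}/n=o(n^{-1/2}),\qquad\lambda_2=o(n^{-1/4}). \tag{12}$$

This keeps the estimator in the neighbourhood where (B2) applies. The tuning of ZZL satisfies (12) when $p$ grows at most polynomially.

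**Theorem 2.** *Assume (12) and $p\le n^{C_0}$, and fix an integer $q$. With probability tending to one uniformly over $\mathcal P_n$, every solution of (1) in which $\hat\beta$ has at most $q$ nonzero entries satisfies*

$$\|\hat\beta-\beta_0\|\le C\Big(\sqrt{\frac{\log n}n}+\lambda_1+\lambda_2+\rho_n(\lambda_1)\log n\Big), \tag{13}$$

*where $C$ depends only on $\alpha,C_0,q$. For fixed $p$, take $q=p$ to cover every solution.*

Lemma 1 leaves only the observations with margin exactly 1 to be controlled. To count them, we move the linear coefficient at a different random speed for each observation. The random speeds replace an assumption on the margin density.

Write $X,\mathbf z$ for $yX,y\mathbf z$. Let $t$ be $K$ times the expression in parentheses in (13), where $K$ is a large constant. No constant $c$ or $C$ below depends on $K$. Put $\nu=\delta_n/2$. By (12), $t=o(\nu)$, and also $\delta_n^2=o(t)$.

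Let $\mathcal D$ consist of the vectors of norm $t$ with at most $s+q$ nonzero entries. For $\Delta\in\mathcal D$ put

$$m(f)=\langle X,f\rangle+\mathbf z^{\rm T}\beta_0,\qquad b=(\mathbf z-\langle X,\mathbf g_0\rangle)^{\rm T}\Delta,$$

so that $|b|\le B:=Ct$. Attach an independent uniform variable $\xi_i\in[0,1]$ to each observation. For nonincreasing $\tau:[0,1]\to[0,2]$, define

$$L(f;\tau,\Delta)=P_nh\big(m(f)+\tau(\xi)b\big)+\lambda_1\|f\|^2.$$

Let $L_0=L(f_0;0,\Delta)$ and $|f|_\lambda^2=\|\Gamma^{1/2}f\|^2+\lambda_1\|f\|^2$.

**Lemma 4.** *There is $c_1>0$ such that, with probability tending to one, for all such $\tau$ and $\Delta$,*

$$L(f;\tau,\Delta)\ge L_0+c_1\nu|f-f_0|_\lambda\quad\text{whenever }|f-f_0|_\lambda\ge\nu.$$

**Proof of Lemma 4.** By joint convexity in $(f,\tau)$ we may assume $|f-f_0|_\lambda=\nu$. Apply (A4) at $(f-\tau(\xi)\mathbf g_0^{\rm T}\Delta,\beta_0+\tau(\xi)\Delta)$ for each $\xi$. Since $\|\mathbf g_0^{\rm T}\Delta\|\le C\|\Delta\|$, the population excess loss is at least $c\|\Gamma^{1/2}(f-f_0)\|^2$.

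As in Lemma 3 of ZZL, the inequality $\lambda_1^{1-2r}\Gamma^{2r}\le\lambda_1+\Gamma$ gives $\lambda_1|\langle f_0,f-f_0\rangle|\le C\lambda_1^{1/2+r}\nu=o(\nu^2)$. Hence $E[L-L_0]\ge c\nu^2$.

By symmetrization and contraction about the fixed points $m_i(f_0)$, the expected supremum of the absolute deviation of $L-L_0$ from its mean is at most

$$CE\sup\Big|\frac1n\sum_i\sigma_i\{\langle X_i,f-f_0\rangle+\tau(\xi_i)b_i\}\Big|\le C\nu\Big(\frac1n\sum_j\frac{s_j}{s_j+\lambda_1}\Big)^{1/2}+Ct\sqrt{\frac{\log n}n}.$$

The first term follows from the Cauchy–Schwarz inequality. For the second, sort the $\xi_i$, sum by parts, and apply Hoeffding's inequality to the $np$ partial sums. The series is $O(\lambda_1^{-1/\alpha})$, so both terms are $o(\nu^2)$. □

Fix $\Delta\in\mathcal D$. For $u\ge0$ let $\tau_u(\xi)=2-\min(u\xi,1)$. Let $f_u$ minimize $L(\cdot\,;\tau_u,\Delta)$, with minimum value $\Lambda(u)$. For $u>0$ put

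$$\ell=\min(1,1/u),\qquad\psi=b\,\xi\,1\{\xi<\ell\},\qquad\mathcal E=\{i:\psi_i\ne0,\ m_i(f_u)+\tau_u(\xi_i)b_i=1\}.$$

Points with $b=0$ are omitted from the following definitions and expectations. Let

$$\xi^*(f)=\frac{m(f)+2b-1}{ub},\qquad H_u=\int_0^\ell x\,P\big[|b|\,1\{x<\xi^*(f_u)<2/u\}\big]\,dx.$$

Thus $\xi_i=\xi_i^*(f_u)$ for $i\in\mathcal E$. The quantity $H_u$ measures the curvature of the population risk along the path.

**Lemma 5.** *Let $k\ge4$ be an integer. Put $\kappa=C_0^2/(2n\lambda_1)$, $\Omega=10k\kappa$ and $\Omega_u=\min\{\Omega,B,Bu\}$. For each $u>0$, with probability at least $1-2e^{-k}$,*

$$\frac1n\sum_{i\in\mathcal E}|\psi_i|\le\frac{H_u}2+\frac{C\,\Omega_u^{1-1/\alpha}}{un\lambda_1^{1/\alpha}}+\frac{CB\ell k}n.$$

**Proof of Lemma 5.** We start with a volume bound. A similar change of variables underlies the finite-sample law of regression quantiles (Koenker and Bassett, 1978).

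Fix a set $J$ of $j$ indices, and let $\mathcal F_J$ be generated by all variables except $(\xi_i)_{i\in J}$. Let $F$ be $nL(\cdot\,;\tau_u,\Delta)$ with the losses in $J$ deleted, and let $f^J$ minimize $F$. For $\theta\in[0,1]^J$, let $f(\theta)$ minimize $F(f)-\sum_J\theta_i\langle X_i,f\rangle$. This map is $\mathcal F_J$-measurable. By strong convexity it is a $(2n\lambda_1)^{-1}$-Lipschitz function of $\sum_J\theta_iX_i$. The optimality conditions give $f_u=f(\theta)$ for some $\theta$. In particular, we have the usual stability bound (Bousquet and Elisseeff, 2002),

$$|m(f_u)-m(f^J)|\le j\kappa\quad\text{at every point of the support}. \tag{14}$$

Let $\mathbb G_J$ be the Gram matrix of $(X_i)_{i\in J}$. The map $\theta\mapsto(\langle X_i,f(\theta)\rangle)_{i\in J}$ is a composition of three maps: $\theta\mapsto\sum_J\theta_iX_i$, a $(2n\lambda_1)^{-1}$-Lipschitz map of the span of these vectors into itself, and the adjoint of the first map. Its image therefore has volume at most $\det\mathbb G_J/(2n\lambda_1)^j$.

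If $J\subseteq\mathcal E$, the vector $(ub_i\xi_i)_{i\in J}$ lies in an $\mathcal F_J$-measurable translate of this image. With Hadamard's inequality,

$$\Pr(J\subseteq\mathcal E\mid\mathcal F_J)\prod_{i\in J}u|b_i|\le\frac{\det\mathbb G_J}{(2n\lambda_1)^j}\le\kappa^j. \tag{15}$$

Split $\mathcal E$ into $\mathcal E_1$, where $u|\psi_i|\le\Omega$, and the rest $\mathcal E_2$.

*The set $\mathcal E_1$.* Here $u|\psi_i|\le\Omega_u$. The Cauchy–Binet formula gives $E\det\mathbb G_J=j!\sum_{l_1<\dots<l_j}s_{l_1}\cdots s_{l_j}$. Expanding the product below over subsets and using (15),

$$E\prod_{i\in\mathcal E_1}\Big(1+\frac{u|\psi_i|}{\Omega_u}\Big)\le\sum_J\frac{E\det\mathbb G_J}{(2n\lambda_1\Omega_u)^{|J|}}\le\prod_l\Big(1+\frac{s_l}{2\lambda_1\Omega_u}\Big)\le\exp\{C(\lambda_1\Omega_u)^{-1/\alpha}\}.$$

We have $\log(1+x)\ge x/2$ on $[0,1]$. So with probability at least $1-e^{-k}$,

$$\sum_{\mathcal E_1}|\psi_i|\le\frac{2\Omega_u}u\{C(\lambda_1\Omega_u)^{-1/\alpha}+k\},\qquad\text{where }\Omega_u/u\le B\ell. \tag{16}$$

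*The set $\mathcal E_2$.* Put $\chi=\Omega/(u|b|)$, so that $\chi_i<\xi_i<\ell$ on $\mathcal E_2$. Define

$$\varsigma(f)=\xi^*(f)1\{0.9\chi\le\xi^*(f)\le1.1\ell,\ \chi\le\ell\},\qquad\mu=P\big[\xi^*(f_u)1\{0.8\chi\le\xi^*(f_u)\le1.2\ell\}\big].$$

For $|J|=k$, (14) gives $|\xi^*(f_u)-\xi^*(f^J)|\le\chi/10$. Hence $P\varsigma(f^J)\le9\mu/8$, and $\xi_i\le10\varsigma_i(f^J)/9$ for $i\in\mathcal E_2$. It follows that

$$E\Big[1\{J\subseteq\mathcal E_2\}\prod_{i\in J}\frac{4u|\psi_i|}{5\kappa\mu}\Big]\le E\Big[1\{J\subseteq\mathcal E\}\prod_{i\in J}\frac{u|b_i|}\kappa\,\frac{\varsigma_i(f^J)}{P\varsigma(f^J)}\Big]\le1.$$

The last step uses (15), and then the independence of $f^J$ from the observations in $J$. Sum over ordered $k$-tuples as in (4). With probability at least $1-e^{-k}$,

$$\sum_{\mathcal E_2}|\psi_i|\le kB\ell+4n\kappa\mu/u. \tag{17}$$

Finally, since $1.2\ell<2/u$,

$$H_u\ge P\Big[\frac{|b|}2\Big(\frac{\xi^*(f_u)}{1.2}\Big)^21\{0.8\chi\le\xi^*(f_u)\le1.2\ell\}\Big]\ge\frac{\Omega\mu}{4u}\ge\frac{10\kappa\mu}u.$$

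Combining this with (16) and (17) proves the lemma. □

**Proof of Theorem 2.** *Step 1: the derivative along the path.* The minimum of $L$ is a convex Lipschitz function of the offsets $\tau(\xi_i)b_i$. It has subgradient $(-\theta_i/n)_i$, where the $\theta_i$ are the weights in the optimality conditions. So $\Lambda$ is Lipschitz and $\Lambda'(u)=n^{-1}\sum_i\theta_i\psi_i$ for almost every $u$. With $A=\{m(f_u)+\tau_u(\xi)b\le1\}$, this gives

$$-\Lambda'(u)\ge-P(\psi1_A)-\frac{H_u}2-\varepsilon(u),$$

where

$$\varepsilon(u)=|(P_n-P)(\psi1_A)|+\Big(\frac1n\sum_{\mathcal E}|\psi_i|-\frac{H_u}2\Big)_+\le3B.$$

Let $\varphi(x)=Ph(m(f_u)+xb)$. Each integrand is convex in $x$, and its slope jumps by $|b|$ at $x=2-u\xi^*(f_u)$. Hence

$$-P(\psi1_A)=\int_0^\ell x\,\varphi'(2-ux)\,dx=H_u+\varphi'(0+)\,\ell^2/2. \tag{18}$$

If $|f_u-f_0|_\lambda<\nu$, then (B2) and convexity give $\varphi'(0+)\ge-\delta_n^2t$, and $\varphi'(x)\ge t^2/C_0-\delta_n^2t$ for $x\ge1$. Average the two expressions in (18) and use $\delta_n^2=o(t)$. We obtain

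$$-\Lambda'(u)\ge\frac{\ell^2t^2}{5C_0}-\varepsilon(u)\quad\text{whenever }|f_u-f_0|_\lambda<\nu. \tag{19}$$

*Step 2: the accumulated error.* Take a $(t/n)$-net $\mathcal N\subseteq\mathcal D$ with at most $(3np)^{s+q}$ points. Choose $k\asymp\log n$ with $|\mathcal N|e^{-k}\le n^{-3}$. We have $|\psi|\le B\ell$ and $P|\psi|\le B\ell^2$. For each $(u,\Delta)$, Lemmas 1 and 5 give, with probability at least $1-8e^{-k}$,

$$\varepsilon(u)\le C\Big(t\ell^{3/2}\sqrt{k/n}+\frac{t\ell k}n+\frac{\Omega_u^{1-1/\alpha}}{un\lambda_1^{1/\alpha}}\Big).$$

By Fubini's theorem and Markov's inequality, with probability at least $1-8/n$ the exceptional $u\in(0,n)$ have total length at most $1/n$ over the whole net. On this event, for all $\Delta\in\mathcal N$,

$$\int_0^n\varepsilon(u)\,du\le Ct\sqrt{\frac{\log n}n}+C\log n\,\frac{\min(\Omega,B)^{1-1/\alpha}}{n\lambda_1^{1/\alpha}}. \tag{20}$$

Write $\rho',\rho''$ for the two entries of the minimum in (2) at $\lambda=\lambda_1$. The last term of (20) is at most

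$$C\log n\,\min\{t^{1-1/\alpha}(\rho')^{1+1/\alpha},\ k^{1-1/\alpha}(\rho'')^2\}.$$

This is $o(t^2)$, because $\min(\rho',\rho'')\le t/\log n$. So the integral in (20) is at most $Ct^2/K$ for large $n$.

*Step 3: the two ends of the path.* For a constant $\tau\in\{1,2\}$ write $M(\tau\Delta)=\min_fL(f;\tau,\Delta)$. Then $\Lambda(0)=M(2\Delta)$ and

$$|\Lambda(n)-M(\Delta)|\le BP_n(\xi<1/n)=o_p(t^2).$$

Suppose $\Delta\in\mathcal N$ and $\Lambda(0)\le L_0+c_1\nu^2/2$. By Lemma 4, (19) applies as long as $\Lambda<L_0+c_1\nu^2$. During that time $\Lambda$ can rise by at most $Ct^2/K=o(\nu^2)$, so (19) applies on all of $(0,n)$.

Integrate (19), with $K$ large. Replacing $\Delta$ by a nearest net point changes $M$ by $O(t/n)=o(t^2)$. So for some $c_2>0$ not depending on $K$, with probability tending to one every $\Delta\in\mathcal D$ satisfies

$$M(2\Delta)\le L_0+c_1\nu^2/3\quad\Longrightarrow\quad M(\Delta)\le M(2\Delta)-c_2t^2. \tag{21}$$

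*Step 4: the original objective.* For $\Delta\in\mathbb R^p$, let $\mathcal M(\Delta)$ be the minimum over $f$ of the objective (1) at $(f-\mathbf g_0^{\rm T}\Delta,\beta_0+\Delta)$, minus $\lambda_2\|\beta_0\|_1$. This function is convex, it is minimized at $\hat\beta-\beta_0$, and $\mathcal M(0)\le L_0$.

For $\Delta\in\mathcal D$ and $\tau\in\{1,2\}$, the objectives defining $\mathcal M(\tau\Delta)$ and $M(\tau\Delta)$ differ only in their penalties, by at most

$$Ct\big(\lambda_1+\lambda_2+\sqrt{\lambda_1}\,|f-f_0|_\lambda\big).$$

This is less than $c_1\nu|f-f_0|_\lambda$ when $|f-f_0|_\lambda\ge\nu$. Otherwise it is at most $Ct^2/K$, since $\sqrt{\lambda_1}\nu\le\lambda_1+\nu^2$. By Lemma 4, if one of the two minima is at most $L_0$, the other exceeds it by at most $Ct^2/K$.

Suppose $\|\hat\beta-\beta_0\|\ge2t$, and let $\Delta\in\mathcal D$ point in the direction of $\hat\beta-\beta_0$. Convexity gives $\mathcal M(2\Delta)\le\mathcal M(\Delta)\le L_0$. Hence $M(2\Delta)\le\mathcal M(2\Delta)+Ct^2/K$, and (21) applies. For large $K$ it yields $M(\Delta)\le L_0$, and so

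$$\mathcal M(\Delta)\le M(\Delta)+Ct^2/K\le\mathcal M(2\Delta)-c_2t^2+2Ct^2/K<\mathcal M(2\Delta).$$

This is a contradiction. □

## 4. Discussions on the tuning parameters

We say that the worst-case exponent is $\gamma\le1/2$ if two things hold. First, the error $\|\hat\beta-\beta_0\|$ is $O_p(n^{-\gamma}\log n)$ uniformly over $\mathcal P_n$. Second, if $\gamma<1/2$, then for all large $n$ the error is at least $cn^{-\gamma}$ with probability at least $0.9$ under some member of $\mathcal P_n$.

**Corollary 1.** *Fix $p\ge2$, let $C_0$ be as in Theorem 1, and let $\lambda_1,\lambda_2\to0$ be deterministic.*

*(i) If $\lambda_1\asymp n^{-\alpha/(\alpha+1)}$ and $\lambda_2=O(n^{-1/2})$, the worst-case exponent is $\gamma(\alpha)$ in (3).*

*(ii) The error can be $O_p(n^{-1/2})$ uniformly over $\mathcal P_n$ only if $\lambda_2=O(n^{-1/2})$ and*

$$n^{-(\alpha-1)/2}\lesssim\lambda_1\lesssim n^{-1/2}.$$

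*Conversely, these conditions and (12) give worst-case exponent $1/2$.*

*(iii) Let $1<\alpha<2$ and $\lambda_*=n^{-(2\alpha-1)/(3\alpha)}$. For every such tuning and all large $n$, some member of $\mathcal P_n$ gives error at least $10^{-4}\lambda_*$ with probability at least $0.9$. If $r\ge1/4$, the choice $\lambda_1=\lambda_*$ and $\lambda_2=O(\lambda_*)$ attains the exponent $(2\alpha-1)/(3\alpha)$.*

**Proof of Corollary 1.** The first entry in (2) is the smaller exactly when $\lambda\le n^{-1/\alpha}$. At $\lambda=n^{-\alpha/(\alpha+1)}$ the two entries have exponents $\alpha^2/(\alpha+1)^2$ and $\frac12-\frac1{2\alpha(\alpha+1)}$. These cross at $\alpha^2=\alpha+1$, and the first reaches $1/2$ at $\alpha=1+\sqrt2$. Theorems 1 and 2 give (i).

The range in (ii) is equivalent to $\lambda_1+\rho_n(\lambda_1)=O(n^{-1/2})$. If the stated conditions fail, apply Theorem 1(i) along a subsequence. The converse is Theorem 2.

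For (iii), $\rho_n$ is decreasing and $\rho_n(\lambda_*)=\lambda_*$, so Theorem 1(i) applies with $t_n=\lambda_*$. When $r\ge1/4$, the stated choice satisfies (12). □

## 5. Discussions on assumption (B2)

The proof of Theorem 2 of ZZL applies the contraction inequality to a difference of two hinge losses that both depend on $f$, and the supremum over $f$ then disappears. That inequality requires Lipschitz maps that do not vary with the variable in the supremum. Their basic inequality is valid, and Section 3 uses the same direction $(-\mathbf g_0^{\rm T}\Delta,\Delta)$. Our examples are also consistent with their overall rate.

Removing the remainder from (B2) or enlarging its neighbourhood would not repair the statement, since Lemma 2 provides both. In our examples exactly half of the population of a cell has margin below 1 at $\beta_0$, for every nearby $f$. In the sample, most points of the active cell have a coordinate that no other point of the cell uses, and the fit exploits it to reduce their weights. This is a local form of the proliferation of support vectors studied by Hsu et al. (2021). Assumption (B2) still limits the damage, because through (18) it lets the curvature of the risk absorb the term $H_u/2$ of Lemma 5.

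Our lower bounds concern the estimator (1) and are not minimax bounds over all procedures. The examples are not Gaussian, so they leave open whether the oracle rate holds in the Gaussian model of ZZL. We have also not determined the worst-case rate when $p$ grows and the fitted support is unrestricted.
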